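\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\phrag}{\mathrm{Phrag}}
\newcommand{\pav}{\mathrm{PAV}}
\newcommand{\seqpav}{\mathrm{seq\text{-}PAV}}
\newcommand{\calR}{\mathcal{R}}
\allowdisplaybreaks

\title{Proportionality Degree Without Common Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well approval-based multiwinner rules represent groups of voters
who need not agree on any candidate. Skowron proved that Phragm\'en's
Sequential Rule gives on average at least $(\ell-1)/2$ representatives to a
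group that deserves $\ell$ seats and approves enough common candidates. We
remove the assumption of common candidates. It suffices that the group could
fill its share of the seats so that each member approves $\ell$ of the chosen
candidates. For such groups we show that the worst-case average, taken over all
committee sizes, is $\ell/2-1/3+O(\ell^{-1/2})$. The lower bounds also hold
when candidates have different costs. This reverses the known hierarchy of
rules: on these groups Phragm\'en's guarantee is at least as good as that of
every Thiele method with non-increasing weights, including Proportional
Approval Voting (PAV), and it is strictly better for large $\ell$. Sequential
PAV guarantees at most $\lceil 8\ell/17\rceil$. Finally, we find the tight
tradeoff between the size of a group that objects to Phragm\'en's outcome and
the factor by which its members gain.
\end{abstract}

\section{Introduction}

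In an approval-based committee election each of $n$ voters approves some of the
candidates, and a rule has to select $k$ of them. The \emph{proportionality
degree} of a rule measures how many representatives it guarantees, on average,
to a group of at least $\ell n/k$ voters who approve sufficiently many common
candidates. The main theorem of Skowron~\cite{Sko21} says that the degree of
Phragm\'en's Sequential Rule is at least $(\ell-1)/2$. He also showed that it is
at most $\ell/2$. Proportional Approval Voting (PAV) has degree
$\ell-1$~\cite{AEH18}, and for the committee sizes that Skowron examined,
Sequential PAV lies between the two.

Unanimous approval is a demanding condition, and a group can have a good claim
to representation without meeting it.

\begin{example}\label{ex:circle}
Let $n=1000$ and $k=100$. Place $60$ of the candidates on a circle. For each arc
of $20$ consecutive candidates, there are $10$ voters who approve exactly this
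arc. These $600$ voters deserve $60$ seats, and by electing the circle they
could get $20$ representatives each. Yet no candidate is approved by all of
them, and no $110$ of them approve $11$ common candidates.
\end{example}

Following Peters, Pierczy\'nski and Skowron~\cite{PPS21}, we call a group
\emph{weakly $\ell$-cohesive} if it can fill its share of the seats so that
every member gets $\ell$ representatives. The \emph{full proportionality
degree} of a rule is the average number of representatives that the rule
guarantees to all such groups, for all committee sizes.

Our main result is that Skowron's theorem holds for all weakly cohesive groups,
and with a better bound. Let
\[
\tau(\ell)=\frac{\ell-1}{2}\quad\text{for odd }\ell,\qquad
\tau(\ell)=\frac{\ell-1}{2}+\frac{1}{2\ell+2}\quad\text{for even }\ell .
\]
The full proportionality degree of Phragm\'en's Sequential Rule is at least
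$\tau(\ell)$ for every $\ell$ (Theorem~\ref{thm:main}), and it equals
$\ell/2-1/3+O(\ell^{-1/2})$ (Theorem~\ref{thm:sharp}). Thus the voters in
Example~\ref{ex:circle} get more than $9.5$ representatives on average. The
matching upper bound uses a group with common candidates, so dropping common
candidates costs this rule only $O(\ell^{-1/2})$ representatives.

PAV loses much more. Its full proportionality degree is exactly $\tau(\ell)$,
and no Thiele method or sequential Thiele method with non-increasing weights
does better (Theorem~\ref{thm:thiele}). The full degree of Sequential PAV is at
most $\lceil 8\ell/17\rceil$ (Proposition~\ref{prop:seqpav}). For large $\ell$,
Phragm\'en's rule therefore moves from the last place among the three rules to
the first.

Finally, in Section~\ref{sec:tradeoff} we allow the members of a group to have
different demands. We show that for every set $T$ of candidates, at most
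$2|T|n/k$ voters approve more members of $T$ than of Phragm\'en's committee.
This is one end of a tight tradeoff, whose other end says that the rule
approximates the core within a factor of two in terms of utilities, up to one
candidate. All our guarantees for Phragm\'en's rule remain valid when candidates
have arbitrary costs, provided that satisfaction is still measured by the number
of approved winners.

\section{The Model}

For an integer $p\ge0$ we write $[p]=\{1,\dots,p\}$. An \emph{election} consists
of a set $N$ of $n$ voters, a finite set $C$ of candidates, an approval set
$A(i)\subseteq C$ for each voter $i$, a cost $\cost(c)>0$ for each candidate
$c$, and a budget $B>0$. The cost of a set is the sum of the costs of its
members. In a \emph{committee election} all costs are $1$ and $B=k\le|C|$ is an
integer. We write $N(c)$ for the set of voters who approve $c$. For
$T\subseteq C$ and a nonempty $V\subseteq N$, let
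\[
u_i(T)=|A(i)\cap T|,\qquad \sat_V(T)=\frac1{|V|}\sum_{i\in V}u_i(T).
\]

\subsection{The Rules}

An outcome is \emph{winning} if the rule returns it under some way of breaking
ties.

\begin{description}
\item[Phragm\'en's Sequential Rule.] We use the description by virtual
money~\cite{Sko21,LCG22}. Every voter starts with no money and earns one unit
per unit of time. As soon as the supporters of an unbought candidate $c$ hold
$\cost(c)$ in total, they buy $c$ and their balances drop to zero. Ties are
processed one at a time. The outcome is the longest initial segment of the
sequence of purchases that costs at most $B$. In a committee election it is
padded with unsupported candidates if necessary.

\item[Thiele Methods.] These are rules for committee elections. Let
$\lambda(1)\ge\lambda(2)\ge\dots\ge0$ with $\lambda(1)>0$. The score of a set
$W$ is $\sum_{i\in N}\sum_{j=1}^{u_i(W)}\lambda(j)$. The $\lambda$-Thiele method
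returns the size-$k$ sets of maximum score. Its sequential version starts from
the empty set and, $k$ times, adds a candidate that increases the score most.
For $\lambda(j)=1/j$ we get PAV and Sequential PAV.
\end{description}

\subsection{Full Proportionality Degree}

Let $\ell$ be a positive integer. In a committee election, a group $V$ is
\emph{$\ell$-cohesive} if $|V|\ge\ell n/k$ and
$|\bigcap_{i\in V}A(i)|\ge\ell$.

\begin{definition}
A nonempty group $V\subseteq N$ is \emph{weakly $\ell$-cohesive} if there is a
set $T\subseteq C$, called a witness, such that $\cost(T)\le B|V|/n$ and
$u_i(T)\ge\ell$ for all $i\in V$.
\end{definition}

\begin{definition}
The \emph{full proportionality degree} $D_\calR(\ell)$ of a rule $\calR$ is the
infimum of $\sat_V(W)$ over all committee elections, all winning committees $W$,
and all weakly $\ell$-cohesive groups $V$. The \emph{proportionality degree}
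$d_\calR(\ell)$ is the same infimum over $\ell$-cohesive groups.
\end{definition}

Every $\ell$-cohesive group is weakly $\ell$-cohesive, so
$D_\calR(\ell)\le d_\calR(\ell)$.

The average satisfaction of cohesive groups was introduced by
S\'anchez-Fern\'andez et al.~\cite{SEL17}. To our knowledge, the best published
bounds for Phragm\'en's rule are the following.

\begin{theorem}[Skowron~\cite{Sko21}]\label{thm:old}
$\frac{\ell-1}{2}\le d_\phrag(\ell)\le\frac\ell2$.
\end{theorem}

Skowron's definition asks only for as many common candidates as the satisfaction
that is promised, and Brill and Peters~\cite{BP23} ask only for one common
unelected candidate. Our lower bounds cover these variants too. In both, a
violating group has a common unelected candidate. Adding $\ell$ clones of this
candidate makes the group $\ell$-cohesive, and the committee remains winning
under Phragm\'en's rule.

Later work has carried Theorem~\ref{thm:old} to richer models, while keeping a
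requirement of common candidates. Masa\v{r}\'ik, Pierczy\'nski and
Skowron~\cite{MPS24} consider matroid constraints, and Skowron~\cite{Sko26}
considers additive utilities. For candidates with costs, Filos-Ratsikas,
Gogulapati and Kalantzis~\cite{FGK26} prove the bound
$\frac12\big(\cost(T)/\max_{c\in T}\cost(c)-1\big)$ for groups that can afford a
unanimously approved set $T$. This is at most $(|T|-1)/2$, so it follows from
Theorem~\ref{thm:main}. Table~\ref{tab:summary} compares the two degrees.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lp{4.1cm}p{5.3cm}@{}}
\toprule
\textbf{Rule} & \textbf{Cohesive groups}~\cite{AEH18,Sko21}
 & \textbf{Weakly cohesive groups}\\
\midrule
seq-Phragm\'en & between $\frac{\ell-1}2$ and $\frac\ell2$
 & at least $\tau(\ell)$ (Theorem~\ref{thm:main})\newline
   $\frac\ell2-\frac13+O(\ell^{-1/2})$ (Theorem~\ref{thm:sharp})\\
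seq-PAV & at least about $0.7\ell-1$ for $k\le200$
 & at most $\lceil\frac{8\ell}{17}\rceil$ (Proposition~\ref{prop:seqpav})\\
PAV & $\ell-1$ & $\tau(\ell)$ (Theorem~\ref{thm:thiele})\\
Thiele methods & at most $\ell-1$
 & at most $\tau(\ell)$ (Theorem~\ref{thm:thiele})\\
\bottomrule
\end{tabular}
\caption{Guaranteed average satisfaction. Unless stated otherwise, the worst
case is taken over all committee sizes.}
\label{tab:summary}
\end{table}

Two other concepts concern groups without common candidates.

\begin{description}
\item[Fully Justified Representation (FJR).] FJR~\cite{PPS21} requires that
some member of each weakly $\ell$-cohesive group has $\ell$ representatives.
G\"olz and Yaghoubizade~\cite{GY26} show that the axiom EJR+ implies a
factor-two approximation of FJR. This does not apply to Phragm\'en's rule, which
fails even the weaker axiom EJR~\cite{BFJL24}. The full degree concerns the
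average member of the group rather than the best-off one.

\item[The Core.] A committee $W$ is in the core~\cite{ABC17} if, for each
nonempty $T$, fewer than $|T|n/k$ voters have $u_i(T)>u_i(W)$. One can relax
this by requiring a larger group~\cite{JMW20} or a larger gain. For the latter
relaxation, Peters and Skowron~\cite{PS20} prove a factor of two for PAV and a
logarithmic factor for the Method of Equal Shares. Becker, Greger and
Peters~\cite{BGP26} have recently shown, using a new rule, that the core is never
empty. Our question is how close Phragm\'en's rule comes to it. We do not claim
that this rule is the best possible for either the core or the full degree.
\end{description}

\section{Full Proportionality Degree of Phragm\'en's Sequential Rule}
\label{sec:phragmen}

The proof of Theorem~\ref{thm:old} rests on a common unelected candidate, which
limits the money that the group can hold. A weakly cohesive group has only its
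witness $T$, and the members of $T$ that a voter likes may be bought while the
rule runs. We keep counting such a candidate, at the price that the voter paid
for it.

Let $r_i(t)$ be the balance of voter $i$ at time $t$, before any purchase made
at that time, and let $t_c$ be the time at which $c$ is bought. Fix
$T\subseteq C$, and a set $T_i\subseteq A(i)\cap T$ for each voter $i$ of a group
$V$. The \emph{stake} of $i$ is
\[
z_i(t)=\sum_{c\in T_i}r_i\big(\min(t,t_c)\big).
\]
Up to time $t_c$ the supporters of $c$ hold at most $\cost(c)$. Summing over
$c\in T$ gives
\begin{equation}\label{eq:stake}
\sum_{i\in V}z_i(t)\le\cost(T)\qquad\text{for all }t\ge0 .
\end{equation}

Let us describe the stake of a single voter on an interval $[0,H]$. Just before
a purchase time all balances are positive, so candidates bought at the same time
have disjoint sets of supporters. Hence the purchases in which the voter takes
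part before time $H$ happen at distinct times $0<s_1<\dots<s_u<H$. Put
\[
q=u+1,\qquad s_0=0,\qquad s_q=H,\qquad p_j=s_j-s_{j-1}\quad(j\in[q]).
\]
Let $\ell=|T_i|$, and let $M\subseteq[u]$ be the set of indices of the purchases
that belong to $T_i$. For $t\in(s_{j-1},s_j]$ the balance and the stake are
\begin{equation}\label{eq:history}
r(t)=t-s_{j-1},\qquad
z(t)=\ell\, r(t)-\sum_{h\in M,\;h<j}\big(r(t)-p_h\big).
\end{equation}
We call any such data, with $|M|\le\ell$, an \emph{$\ell$-history with horizon
$H$}, whether or not it comes from an election. In every history, $z$ is
nonnegative, starts at $0$, has slope at most $\ell$, and never jumps upwards.
Moreover, $z\le\ell\max_jp_j$.

We will use $H=B/n$. By this time the voters have earned $B$ in total, so all
earlier purchases belong to the outcome $W$. In particular, $u\le u_i(W)$.

If $M=\emptyset$, the smallest possible value of $2\int_0^Hz$ is $\ell H^2/q$.
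The key observation is that purchases from $T_i$ cannot lower this minimum, as
long as the voter has fewer than $\ell$ representatives.

\begin{lemma}\label{lem:stake}
Every $\ell$-history with horizon $H$ and $q\le\ell$ satisfies
\[
2\int_0^Hz(t)\,dt\;\ge\;H^2+(\ell-q)\sum_{j=1}^qp_j^2\;\ge\;\frac{\ell H^2}{q}.
\]
\end{lemma}

\begin{proof}
Integrating~\eqref{eq:history}, we get
\[
2\int_0^Hz(t)\,dt=\ell\sum_jp_j^2-\sum_{h\in M}\sum_{j>h}\big(p_j^2-2p_hp_j\big)
\ge\ell\sum_jp_j^2-\sum_{1\le h<j\le q}(p_j-p_h)^2 .
\]
The last sum equals $q\sum_jp_j^2-H^2$, which gives the first inequality. The
second follows from $\sum_jp_j^2\ge H^2/q$ and $q\le\ell$.
\end{proof}

The next lemma turns a bound on reciprocals into a bound on the average.

\begin{lemma}\label{lem:tau}
If $\;\sum_{i\in V:\,u_i(W)<\ell}\frac{\ell+1}{u_i(W)+1}\le2|V|$, then
$\sat_V(W)\ge\tau(\ell)$.
\end{lemma}

\begin{proof}
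Let $P=\lfloor(\ell+1)^2/4\rfloor$. Every integer $u$ satisfies
$(\ell-u)(u+1)\le P$. Hence
\[
\sum_{i\in V}\big(\ell-u_i(W)\big)
\le\sum_{i\in V:\,u_i(W)<\ell}\frac{P}{u_i(W)+1}\le\frac{2P}{\ell+1}|V| .
\]
For both parities of $\ell$ we have $\ell-2P/(\ell+1)=\tau(\ell)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $W$ be an outcome of Phragm\'en's Sequential Rule in an election with
arbitrary costs. Every weakly $\ell$-cohesive group $V$ has
$\sat_V(W)\ge\tau(\ell)$. In particular,
$D_\phrag(\ell)\ge\tau(\ell)\ge\frac{\ell-1}2$.
\end{theorem}

\begin{proof}
Let $T$ be a witness for $V$, and choose sets $T_i\subseteq A(i)\cap T$ of size
exactly $\ell$. Multiplying all costs and the budget by a common factor only
rescales time, so we may assume that $H=B/n=\ell$. Then $\cost(T)\le\ell|V|$,
and~\eqref{eq:stake} gives
\begin{equation}\label{eq:avg}
\frac1{|V|}\sum_{i\in V}z_i(t)\le\ell\qquad\text{for all }t\in[0,\ell].
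\end{equation}
Define $Y_i=\ell+\int_1^\ell z_i(t)\,dt+z_i(\ell)$. These numbers are
nonnegative, and by~\eqref{eq:avg} their average is at most $\ell(\ell+1)$.

Consider a voter $i\in V$ with $u_i(W)<\ell$. Lengthen the last interval of her
history by one, and let $z$ be the stake in the resulting history with horizon
$\ell+1$. It agrees with $z_i$ on $[0,\ell]$. Since it grows at rate at most
$\ell$, we have $\int_0^1z\le\ell/2$ and
$\int_\ell^{\ell+1}z\le z_i(\ell)+\ell/2$. By Lemma~\ref{lem:stake},
\[
Y_i\ge\int_0^{\ell+1}z(t)\,dt\ge\frac{\ell(\ell+1)^2}{2\,(u_i(W)+1)} .
\]
Summing over these voters gives the hypothesis of Lemma~\ref{lem:tau}.
\end{proof}

\subsection{The Additive Constant}

The proof above integrates~\eqref{eq:avg} against a simple measure. A better
measure gives the right additive constant. It is built from the renewal function
of the uniform distribution (see~\cite[Chapter~XI]{Fel71}). Let $U_1,U_2,\dots$
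be independent and uniform on $[0,1]$, and let $f(x)$ be the expected number of
indices $h\ge0$ with $U_1+\dots+U_h\le x$. Then $f(x)=0$ for $x<0$, and
\begin{equation}\label{eq:renewal}
f(x)=1+\int_{x-1}^xf(y)\,dy\qquad\text{for }x\ge0 .
\end{equation}
Thus $f(x)=e^x$ on $[0,1]$. Let $g(x)=f(x)-f(x-1)$, which equals $f'(x)$ for
$x\notin\{0,1\}$. We need the following standard facts. For completeness we prove
them in the appendix.

\begin{lemma}\label{lem:renewal}
For $x\ge0$ we have $1\le g(x)\le e$ and
\begin{equation}\label{eq:conv}
f(x)+\int_0^xf(x-y)g(y)\,dy=(x+1)f(x).
\end{equation}
Moreover, $g(x)-2$ and $f(x)-2x-\frac23$ tend to $0$ exponentially fast as
$x\to\infty$.
\end{lemma}

Let $\ell\ge3$, and put $X=f^{-1}(\ell)>1$ and $a=g(X)$. Up to exponentially
small errors, $X=\ell/2-1/3$ and $a=2$. Let $x(s)=0$ for $s\in[0,1]$ and
$x(s)=f^{-1}(s)$ for $s\in[1,\ell]$. Define a measure $\omega$ on $[0,\ell]$ by
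\[
\omega([s,\ell])=\Omega(s),\qquad\text{where}\quad
\Omega(s)=\frac{f(X-x(s))}{a}.
\]
Its total mass is $\ell/a$, and its only atom is at $\ell$.

\begin{lemma}\label{lem:dual}
Every $\ell$-history with horizon $\ell$ satisfies
\[
u+\frac1\ell\int z\,d\omega\;\ge\;X+\frac\ell a-O(\ell^{-1/2}),
\]
where the implied constant is absolute.
\end{lemma}

The proof is in the appendix. There, Lemma~\ref{lem:stake} disposes of all
histories except those whose intervals are almost all close to $2$. For the
remaining ones, we compare what the voter saves through a cheap purchase from
$T_i$ with what she loses through having a short interval.

For the upper bound we let blocks of a cohesive group spend their money in cyclic
order, as in Skowron's construction~\cite[Proposition~1]{Sko21}. We time the
purchases so that the group is always just short of affording a common candidate.

\begin{proposition}\label{prop:upper}
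For all integers $p\ge\ell\ge1$ and every $\eta>0$ there is a committee election
with a group $V$ of $\ell n/k$ voters who approve $p$ common candidates, such
that every committee $W$ returned by Phragm\'en's Sequential Rule satisfies
$\sat_V(W)\le f^{-1}(\ell)+\eta$ and $u_i(W)\le f^{-1}(\ell)+\eta+1$ for all
$i\in V$.
\end{proposition}

\begin{proof}
Let $y=f^{-1}(\ell)+\eta$, fix $\ell'$ with $\ell<\ell'<f(y)$, and let
$L>2\ell'^2$ be an integer. Put $t_j=0$ for $j<0$, and
\[
t_j=1-\frac1L+\frac1L\sum_{h=1}^Lt_{j-h}\qquad\text{for }j\ge0 .
\]
For $j\ge0$ we have $t_{j+1}-t_j=(t_j-t_{j-L})/L$. Hence $t_0<t_1<\cdots$, and
the recurrence gives $t_j-t_{j-L}\ge1-1/L\ge1/2$. Let $J$ be the number of
indices $j\ge0$ with $t_j\le\ell'$.

Conditioning on $U_1$ shows that $t_j/(1-1/L)$ is the expected number of indices
$h\ge0$ with $\lceil LU_1\rceil+\dots+\lceil LU_h\rceil\le j$. By Fatou's lemma,
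$\liminf_{L\to\infty}t_{\lfloor Ly\rfloor}\ge f(y)>\ell'$. We can therefore fix
$L$ so that $J\le Ly$.

The group $V$ consists of blocks $V_0,\dots,V_{L-1}$ of $w$ voters each. All of
them approve $p$ common candidates, which nobody else approves. For $0\le j<J$,
candidate $c_j$ is approved by the block $V_{j\bmod L}$ and by
\[
o_j=w\cdot\frac{L-(t_j-t_{j-L})}{t_j}
\]
further voters who approve nothing else. We choose $w$ to be a multiple of
$\ell$ for which all $o_j$ are integers. Finally, for a large $k$, we add filler
voters so that $n=kLw/\ell$. They all approve the same $k$ new candidates. We
rescale money so that a candidate costs $Lw$.

We check by induction over the purchases that, up to time $\ell'$, each $c_j$ is
bought at time $t_j$ and no common candidate is bought. During $(t_{j-1},t_j]$
the group $V$ holds at most
\[
w\sum_{h=1}^L(t_j-t_{j-h})=(L-1)w,
\]
so it cannot buy a common candidate. At any time up to $t_{j-L}$ the supporters
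of $c_j$ hold at most
\[
o_jt_{j-L}+w\ell'\le Lw\Big(1-\frac1{2\ell'}\Big)+w\ell'<Lw .
\]
During $(t_{j-L},t_j]$ their money increases, and it reaches $Lw$ exactly at
time $t_j$. This completes the induction.

The filler voters buy all their $k$ candidates by time $kLw/(n-O(1))$, which is
less than $\ell'$ for large $k$. So the committee is complete before time
$\ell'$. The voters of $V$ then have at most $J/L\le y$ representatives on
average, and each has at most $\lceil J/L\rceil$.
\end{proof}

\begin{theorem}\label{thm:sharp}
$D_\phrag(\ell)=\frac\ell2-\frac13+O(\ell^{-1/2})$ and
$d_\phrag(\ell)-D_\phrag(\ell)=O(\ell^{-1/2})$. The lower bound
$\frac\ell2-\frac13-O(\ell^{-1/2})$ also holds for weakly $\ell$-cohesive groups
in elections with arbitrary costs.
\end{theorem}

\begin{proof}
Let $V$ be weakly $\ell$-cohesive, and normalize as in the proof of
Theorem~\ref{thm:main}. By~\eqref{eq:avg}, the average of
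$\frac1\ell\int z_i\,d\omega$ over $V$ is at most $\ell/a$. Averaging
Lemma~\ref{lem:dual} gives $\sat_V(W)\ge X-O(\ell^{-1/2})$.
Proposition~\ref{prop:upper} gives $D_\phrag(\ell)\le d_\phrag(\ell)\le X$.
Finally, $X-(\ell/2-1/3)$ is exponentially small.
\end{proof}

\section{Full Proportionality Degree of Sequential PAV}

Under Phragm\'en's rule, a candidate with very many supporters costs each of them
almost nothing. Sequential PAV instead reduces a voter's weight in the same way
for every representative. Peters and Skowron~\cite{PS20} exploit this difference
in their examples for PAV. We combine their idea with many copies of a small
profile on which the greedy choice is poor, as in~\cite[Lemma~1]{Sko21}. The
profile attains the value $8/9$ computed in~\cite{Sko21} for three seats.

\begin{proposition}\label{prop:seqpav}
$D_\seqpav(\ell)\le\lceil8\ell/17\rceil$ for every $\ell\ge1$.
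\end{proposition}

\begin{proof}
Let $h=\lceil8\ell/17\rceil$ and $L=h+1$. The group $V$ consists of $L$ blocks
of $9(h+1)$ voters. All of them approve $h$ shared candidates, and each block
approves $\ell-h$ private candidates. We add $R$ disjoint copies of a profile
with candidates $c_1,c_2,c_3$ and $24$ voters, six for each of the ballots
\[
\{c_1,c_2\},\quad\{c_1,c_3\},\quad\{c_2\},\quad\{c_3\}.
\]
Let $k=h+3R$.

Sequential PAV first selects the shared candidates, since each of them adds more
than $12$ to the score, and more than any private candidate. After that a private
candidate adds $9$. The rule can now select all copies of $c_1$, which add $12$
each, and then all copies of $c_2$ and $c_3$, which add $9$ each. In this winning
committee every voter of $V$ has $h$ representatives.

Let $T$ consist of the shared and the private candidates. Then $u_i(T)=\ell$ for
all $i\in V$, and
\[
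8|T|=8h+8L(\ell-h)\le8h+9Lh<9L(h+1)=|V| .
\]
Since $n/k\to8$ as $R\to\infty$, the group $V$ is weakly $\ell$-cohesive for
large $R$.
\end{proof}

As $8/17<1/2$, Sequential PAV falls behind Phragm\'en's rule already in the
leading term.

\section{Full Proportionality Degree of Thiele Methods}

We now show that no choice of non-increasing weights beats the guarantee of
Theorem~\ref{thm:main}. The lower bound for PAV follows the argument by which
Peters and Skowron~\cite{PS20} obtain their factor of two for the core.

\begin{theorem}\label{thm:thiele}
Let $\calR$ be a Thiele method or a sequential Thiele method with non-increasing,
nonnegative weights and $\lambda(1)>0$. Then $D_\calR(\ell)\le\tau(\ell)$ for
every $\ell\ge1$. For PAV, equality holds.
\end{theorem}

\begin{proof}
Let $h=\lfloor(\ell-1)/2\rfloor$, let $x\in[h+2]$ maximize $x\lambda(x)$, and let
$w\ge2$ be an integer. The election has three parts.
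\begin{itemize}
\item There are shared candidates $e_1,\dots,e_{h+1}$. Each of them has $(h+2)w$
supporters who approve nothing else.
\item For $j\in\{h,h+1\}$, the group $V$ contains $L_j$ blocks of type $j$. Such
a block has $(j+1)w-1$ voters, who approve $e_1,\dots,e_j$ and $\ell-j$ private
candidates.
\item There are $R$ parties. Each has $xw$ voters, who approve $x$ candidates of
their own.
\end{itemize}
Let $W^*$ consist of the shared candidates and the party candidates, and let
$k=|W^*|=h+1+xR$.

Let $U$ be a set of fewer than $k$ candidates, and let $c\notin U$ be a private
candidate of a block of type $j$. We claim that some member of $W^*\setminus U$
adds strictly more to the score of $U$ than $c$ does. If a shared candidate is
missing from $U$, it adds at least $(h+2)w\lambda(1)$, which is more than any
block can contribute. Otherwise a party candidate is missing. It adds at least
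$xw\lambda(x)$, whereas $c$ adds at most
$\big((j+1)w-1\big)\lambda(j+1)<xw\lambda(x)$. This proves the claim. So neither
version of the rule selects a private candidate, and $W^*$ is the only winning
committee. A voter of type $j$ has $j$ representatives in it.

Let $T$ consist of the shared and the private candidates. Then $u_i(T)=\ell$ for
all $i\in V$, and $|T|=h+1+L_h(\ell-h)+L_{h+1}(\ell-h-1)$. Since $n/k\to w$ as
$R\to\infty$, the group $V$ is weakly $\ell$-cohesive for large $R$ provided that
$|T|<|V|/w$. This holds for large $w$ if $|T|<L_h(h+1)+L_{h+1}(h+2)$, that is, if
\[
L_{h+1}(2h+3-\ell)>h+1+L_h(\ell-2h-1).
\]
If $\ell=2h+1$, take $L_{h+1}=h+1$ and let $L_h$ and $w$ grow. Then
$\sat_V(W^*)\to h=\tau(\ell)$. If $\ell=2h+2$, take $L_{h+1}=L_h+h+2$ and let
$L_h$ and $w$ grow. Then
\[
\sat_V(W^*)\to h+\frac{h+2}{2h+3}=\tau(\ell).
\]
This proves the upper bound.

Now let $W$ be a PAV committee in any committee election. It is known that
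$\sum_{i\in N(c)}1/(u_i(W)+1)\le n/k$ for every
$c\notin W$~\cite{ABC17,AEH18}. Let $V$ be weakly $\ell$-cohesive with witness
$T$. Summing over $c\in T\setminus W$ and using
$u_i(T\setminus W)\ge\ell-u_i(W)$, we get
\[
\sum_{i\in V}\frac{\ell-u_i(W)}{u_i(W)+1}\le|T|\frac nk\le|V| .
\]
Adding $|V|$ to both sides gives $\sum_{i\in V}(\ell+1)/(u_i(W)+1)\le2|V|$, and
Lemma~\ref{lem:tau} applies.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:thiele} together give the
following comparison.

\begin{corollary}
Every rule $\calR$ covered by Theorem~\ref{thm:thiele} satisfies
$D_\calR(\ell)\le D_\pav(\ell)\le D_\phrag(\ell)$ for all $\ell$. Moreover,
$D_\phrag(\ell)-D_\pav(\ell)\to\frac16$ as $\ell\to\infty$.
\end{corollary}

\section{The Tradeoff Between the Size of a Group and Its Gain}
\label{sec:tradeoff}

So far all members of a group asked for the same number of representatives.
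Lemma~\ref{lem:stake} treats each voter separately, so it also applies when their
demands differ.

\begin{theorem}\label{thm:core}
Let $W$ be an outcome of Phragm\'en's Sequential Rule in an election with
arbitrary costs. For every $T\subseteq C$,
\[
\sum_{i\in N:\;u_i(T)>u_i(W)}\frac{u_i(T)}{u_i(W)+1}
\;\le\;2n\cdot\frac{\cost(T)}{B}.
\]
In a committee election the right-hand side can be replaced by $2n|T|/(k+1)$.
\end{theorem}

\begin{proof}
Let $V$ be the set of voters with $u_i(T)>u_i(W)$, let $T_i=A(i)\cap T$, and let
$H=B/n$. The history of $i\in V$ has $q\le u_i(W)+1\le|T_i|$.
Lemma~\ref{lem:stake} and~\eqref{eq:stake} give
\[
\sum_{i\in V}\frac{u_i(T)\,H^2}{u_i(W)+1}
\le2\int_0^H\sum_{i\in V}z_i(t)\,dt\le2H\cost(T).
\]
It remains to divide by $H^2$. In a committee election at most $k$ candidates are
bought strictly before time $(k+1)/n$, so we may use $H=(k+1)/n$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
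Let $W$ be as in Theorem~\ref{thm:core}, and let $\gamma\ge1$. If
$u_i(T)\ge\gamma\,(u_i(W)+1)$ for every voter $i$ of a group $V$, then
\[
\frac{|V|}{n}\le\frac2\gamma\cdot\frac{\cost(T)}B .
\]
For every $\gamma\ge1$, the factor $2/\gamma$ is the best one that holds for all
committee elections.
\end{corollary}

\begin{proof}
The inequality is immediate from Theorem~\ref{thm:core}. For tightness, apply
Proposition~\ref{prop:upper} with $\eta=1$ and
$p=\max\big(\ell,\lceil\gamma(f^{-1}(\ell)+3)\rceil\big)$. Let $T$ consist of
$\lceil\gamma(f^{-1}(\ell)+3)\rceil$ common candidates. The hypothesis holds, and
the ratio of $|V|/n$ to $|T|/k$ is $\ell/|T|$. This tends to $2/\gamma$ as
$\ell\to\infty$.
\end{proof}

For $\gamma=1$ the corollary says that the share of the voters who prefer $T$ to
$W$ is at most twice the share of the budget that $T$ requires. At the other end,
Theorem~\ref{thm:core} shows that every nonempty group that can afford $T$ has a
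member with $u_i(T)\le2(u_i(W)+1)$.

\section{Conclusion}

The proportionality guarantee of Phragm\'en's Sequential Rule does not depend on
common candidates. When cohesive groups are replaced by weakly cohesive ones, the
rule loses only $O(\ell^{-1/2})$ representatives, whereas PAV loses about half of
its guarantee. The worst-case advantage of PAV in average satisfaction is thus
tied to the requirement that a group agrees on candidates.

Two questions remain open. First, we have determined $D_\phrag(\ell)$ only up to
a vanishing error. Is it strictly larger than $\tau(\ell)$ for every $\ell\ge2$?
Second, Proposition~\ref{prop:seqpav} is only an upper bound. What is the leading
constant in the full proportionality degree of Sequential PAV?

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:renewal}}

We have $g(x)=e^x$ on $[0,1)$, and $g(x)=\int_{x-1}^xg$ for $x\ge1$. Let $j\ge1$
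be an integer, and suppose that $\alpha\le g\le\alpha+\delta$ on $(j-1,j)$. For
$x\in[j,j+1]$ we have $(\alpha-g(x))_+\le\int_j^x(\alpha-g)_+$, so
$g(x)\ge\alpha$ by Gr\"onwall's inequality. In the same way
$g(x)\le\alpha+\delta$.

Suppose that the mean of $g$ on $[j-\frac12,j]$ is at least $\alpha+\delta/2$;
the other case is symmetric. Then $g\ge\alpha+\delta/4$ on $[j,j+\frac12]$, and
hence $g\ge\alpha+\delta/8$ on $[j+\frac12,j+1]$. So the values of $g$ on
successive unit intervals lie in nested subintervals of $[1,e]$ whose lengths
shrink by a factor of $7/8$. Consequently there are constants $b_1,b_0$ such that
$g(x)-b_1$ and $f(x)-b_1x-b_0$ tend to $0$ exponentially fast.

Next, for $x\ge0$ we have
\begin{equation}\label{eq:invariant}
\int_{x-1}^x(1-x+y)f(y)\,dy=x ,
\end{equation}
because the left-hand side vanishes at $0$ and has derivative $1$
by~\eqref{eq:renewal}. Substituting the asymptotic form of $f$ gives
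$b_1x/2+b_0/2-b_1/6=x+o(1)$. Hence $b_1=2$ and $b_0=2/3$.

Finally, let $F(x)$ be the left-hand side of~\eqref{eq:conv}, with $F(x)=0$ for
$x<0$. This is the convolution of $f$ with the measure $df$, which has a unit
atom at $0$ and density $g$. Convolving~\eqref{eq:renewal} with $df$ gives
$F(x)=f(x)+\int_{x-1}^xF$. By~\eqref{eq:invariant} and~\eqref{eq:renewal},
\[
\int_{x-1}^x(y+1)f(y)\,dy=x+x\big(f(x)-1\big)=xf(x).
\]
So $(x+1)f(x)$ solves the same equation, and it also vanishes for $x<0$. By
Gr\"onwall's inequality the two functions coincide. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

We may assume that $\ell$ is large. All implied constants are absolute. Let
$v=X+\ell/a$. By Lemma~\ref{lem:renewal}, $v=\ell-1/3+o(1)$, so $v\le\ell$. For
$0\le s\le t\le\ell$ define
\[
\varphi(s)=\frac{f(X-x(s)-1)}a,\qquad
\sigma(s,t)=1-\int_s^t\big(\Omega(t)-\varphi(\xi)\big)\,d\xi .
\]

\paragraph{Step 1: lower bounds on $\sigma$.}
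We first show that $\sigma\ge0$. If $t\le1$, the integrand equals $1$ and the
claim is clear. Otherwise write $t=f(y)$ with $y\in[0,X]$. Since $f$ is
non-decreasing, the integrand is nonpositive for $\xi<f(y-1)$ and nonnegative for
$\xi\ge f(y-1)$. So the integral is at most
\[
K(y)=\int_{f(y-1)}^{f(y)}\big(\Omega(f(y))-\varphi(\xi)\big)\,d\xi
=\frac{g(y)f(X-y)}a-\int_{f(y-1)}^{f(y)}\varphi(\xi)\,d\xi .
\]
The function $K$ is continuous on $[0,X]$. Indeed, the lower limit jumps from $0$
to $1$ at $y=1$, but for this $y$ the integrand in the first expression vanishes
on $[0,1]$. At all but finitely many points,
\begin{align*}
aK'(y)&=\big(g(y)-g(y-1)\big)f(X-y)-g(y)g(X-y)\\
&\qquad-g(y)f(X-y-1)+g(y-1)f(X-y)=0 .
\end{align*}
Hence $K(y)=K(0)=1$, and $\sigma\ge0$.

For $\xi\le t$ we also have
$\Omega(t)-\varphi(\xi)\le\Omega(\xi)-\varphi(\xi)=g(X-x(\xi))/a$. If
$t\le\ell-\sqrt\ell$, then $X-x(\xi)\ge\sqrt\ell/e$, because $g\le e$. So
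Lemma~\ref{lem:renewal} gives
\begin{equation}\label{eq:short}
\sigma(s,t)\ge1-(t-s)-O(\ell^{-1/2})
\qquad\text{if }t-s\le1\text{ and }t\le\ell-\sqrt\ell .
\end{equation}

\paragraph{Step 2: the balance.}
Fix a history, and write $\sigma_j=\sigma(s_{j-1},s_j)$ for $j\in[u]$.
Substituting $s=f(y)$ on $[1,\ell]$ and using~\eqref{eq:conv} at $X$ and at
$X-1$, we get
\[
\int_0^\ell\big(\Omega(s)-\varphi(s)\big)\,ds
=\frac{(X+1)f(X)-Xf(X-1)}a=v .
\]
Since $r(t)=t-\sum_{j\in[u]:\,s_j<t}p_j$, we have
$\int r\,d\omega=\int_0^\ell\Omega-\sum_{j\in[u]}p_j\Omega(s_j)$. By the
definition of $\sigma$,
$p_j\Omega(s_j)=1-\sigma_j+\int_{s_{j-1}}^{s_j}\varphi$. As $\varphi\ge0$, it
follows that
\begin{equation}\label{eq:balance}
u+\int r\,d\omega\ge v+\sum_{j\in[u]}\sigma_j .
\end{equation}

\paragraph{Step 3: $\omega$ is almost uniform.}
The measure $\omega$ has no mass on $[0,1]$, has an atom of size $1/a$ at $\ell$,
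and has density $g(X-x(s))/\big(a\,g(x(s))\big)$ on $(1,\ell)$. So the total
variation of $\omega-\frac12dt$ on $[0,\ell]$ is
\[
\frac12+\frac1a+\int_0^X\Big|\frac{g(X-y)}a-\frac{g(y)}2\Big|\,dy .
\]
By the exponential convergence of $g$, this is at most an absolute constant
$\kappa$.

\paragraph{Step 4: irregular histories.}
If $u\ge\ell$, the lemma holds because $z\ge0$ and $v\le\ell$. So assume that
$q\le\ell$, and put
\[
Z=\frac1{2\ell}\int_0^\ell z(t)\,dt,\qquad
\mu=\frac1\ell\max_tz(t),\qquad
Q=\sum_{j=1}^q(p_j-2)^2 .
\]
By Step~3, $u+\frac1\ell\int z\,d\omega\ge u+Z-\kappa\mu$. We substitute
$\sum_jp_j^2=\ell^2/q+\sum_j(p_j-\ell/q)^2$ into Lemma~\ref{lem:stake} and use
$q+\ell^2/(4q)=\ell+(\ell-2q)^2/(4q)$. This gives
\begin{equation}\label{eq:irregular}
u+Z\ge\ell-1+\frac{(\ell-2q)^2}{4q}
+\frac{\ell-q}{4\ell}\sum_{j=1}^q\Big(p_j-\frac\ell q\Big)^2 .
\end{equation}

Suppose that $q\ge3\ell/4$. Then~\eqref{eq:irregular} gives
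$u+Z\ge17\ell/16-1$. The stake starts at $0$ and rises at rate at most $\ell$, so
$\int_0^\ell z\ge\ell\mu^2/2$. Hence $\mu\le2\sqrt Z\le2\sqrt{u+Z}$. For large
$\ell$ we obtain $u+Z-\kappa\mu\ge\ell\ge v$.

Suppose now that $q<3\ell/4$. Since $Q=(\ell-2q)^2/q+\sum_j(p_j-\ell/q)^2$,
inequality~\eqref{eq:irregular} gives $u+Z\ge\ell-1+Q/16$. Also
$\mu\le\max_jp_j\le2+\sqrt Q$. Hence there is an absolute constant $Q_0$ such
that $u+Z-\kappa\mu\ge\ell\ge v$ whenever $Q\ge Q_0$.

\paragraph{Step 5: regular histories.}
It remains to treat histories with $q\le\ell$ and $Q<Q_0$.
By~\eqref{eq:history},
\[
\frac1\ell\int z\,d\omega=\int r\,d\omega-\frac1\ell\sum_{h\in M}G_h,
\qquad\text{where}\quad G_h=\int_{(s_h,\ell]}(r-p_h)\,d\omega .
\]
In view of~\eqref{eq:balance} and $\sigma\ge0$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{h\in M}\Big(\frac{G_h}\ell-\sigma_h\Big)\le O(\ell^{-1/2}).
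\end{equation}
Let $n_h=q-h$, so that $1\le n_h\le\ell$. By the Cauchy--Schwarz inequality,
$\sum_{j>h}|p_j-2|\le\sqrt{Q_0n_h}$. Using $p^2=2p+2(p-2)+(p-2)^2$, we get
\[
\ell-s_h=2n_h+O(\sqrt{n_h}),\qquad
\sum_{j>h}p_j^2=2(\ell-s_h)+O(\sqrt{n_h}).
\]
All $p_j$ are $O(1)$. So by Step~3, replacing $\omega$ by $\frac12dt$ changes
$G_h$ by $O(1)$, and
\[
G_h=\frac14\sum_{j>h}p_j^2-\frac{p_h(\ell-s_h)}2+O(1)
=\frac{(1-p_h)(\ell-s_h)}2+O(\sqrt{n_h}).
\]

If $p_h\ge3/2$, then $G_h\le-n_h/2+O(\sqrt{n_h})$. This bound is positive only
when $n_h=O(1)$, and then it is $O(1)$. The numbers $n_h$ are distinct, so all
these indices together contribute at most $O(1/\ell)$ to~\eqref{eq:goal}.

At most $4Q_0$ indices have $p_h<3/2$. Consider one of them. If $p_h\ge1$ or
$s_h>\ell-\sqrt\ell$, then $G_h/\ell\le O(\ell^{-1/2})$. Otherwise
$G_h/\ell\le(1-p_h)/2+O(\ell^{-1/2})$, while~\eqref{eq:short} gives
$\sigma_h\ge1-p_h-O(\ell^{-1/2})$. In both cases the index contributes at most
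$O(\ell^{-1/2})$. This proves~\eqref{eq:goal}, and with it the lemma. \qed

\end{document}
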